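# Simultaneous inference for current status data on a grid: A cascade of boundaries and an adaptive confidence band

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit distribution of the largest error of the nonparametric maximum likelihood estimator in the current status model when the inspection times lie on a grid of spacing $c_nn^{-1/3}$. At a single grid point, the error is known to pass from Chernoff's law to the Gaussian law when $c_n$ is of order one. For the largest error this boundary splits. The continuous-time calibration of a confidence band is asymptotically exact if and only if $c_n(\log n)^{2/3}\to0$, and we find its limiting coverage at that threshold. The Gaussian calibration takes over only when $c_n$ is of order $(\log n)^{1/3}$. It is preceded there by infinitely many transitions, located at the numbers $1^2+\cdots+m^2$. In between, both bands have limiting coverage one. All these results follow from one formula that is valid in every regime, together with exact tail asymptotics for the pointwise boundary laws. The formula also gives an asymptotically exact band that requires no choice of regime.

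## 1. Introduction

In the current status model each of $n$ subjects is inspected once, and one learns only whether an event has already occurred. If the inspection times have a density, the nonparametric maximum likelihood estimator (NPMLE) $\hat F$ of the event time distribution $F$ converges at a point at rate $n^{1/3}$, with Chernoff's distribution as the limit [Groeneboom and Wellner (1992)]. In many studies, however, inspections take place on a schedule and many subjects share each time.

Tang, Banerjee and Kosorok (2012), henceforth TBK, model such data by a grid of spacing $cn^{-\gamma}$. They show that the error at a grid point has a Gaussian limit for $\gamma<1/3$ and a Chernoff limit for $\gamma>1/3$. At $\gamma=1/3$ they obtain a family of *boundary laws*, indexed by $c$, that connects the two. From this family they construct an interval that is valid for every $\gamma$.

Much more is known about inference at one point. Banerjee and Wellner (2001) and Deng, Han and Zhang (2021) give pivots for continuous designs, Han and Kato (2022) bound the error of Chernoff's approximation, and Ren (2026) finds a similar trichotomy for additive models on a lattice. For simultaneous inference, the exact theory is that of Durot, Kulikov and Lopuhaä (2012). Building on Hooghiemstra and Lopuhaä (1998), they prove a Gumbel limit for the supremum error of Grenander-type estimators whose local limit is a process in continuous time. The bands of Dümbgen (2003), Yang and Barber (2019) and Dümbgen and Lüthi (2022) have guaranteed coverage, but they do not identify the distribution of the largest error. To our knowledge, that distribution has not been studied on grids of varying sparsity.

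Yet an experiment with many inspection days is usually run to learn the whole curve. We therefore ask how large the worst error of $\hat F$ over the grid is, and whether it has the same boundary as the error at one point.

It does not. Write the spacing as $c_nn^{-1/3}$. The continuous-time theory stops being correct when $c_n\asymp(\log n)^{-2/3}$, although the boundary law is then still asymptotically Chernoff's. The Gaussian theory becomes correct only when $c_n\asymp(\log n)^{1/3}$, although the boundary law is asymptotically Gaussian as soon as $c_n\to\infty$. On this second scale there is a separate phase for each integer $m\ge1$, and in phase $m$ the Gumbel centering contains the term $-\frac m2\log\log n$.

The boundary laws nevertheless contain all that is needed for simultaneous inference. In the Bonferroni sum, replace the probability that the error exceeds a threshold by the probability that it exceeds the threshold *by at most one grid increment of $F$*. We show that the resulting sum determines the limiting coverage on every grid. This leads to an adaptive band.

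Section 2 describes the model and Section 3 states the asymptotic results. Section 4 constructs the band, Section 5 explains how to compute it, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Formulation of the problem

We use the model of TBK. The grid consists of $t_i=a+i\delta$ for $1\le i\le K=\lfloor(b-a)/\delta\rfloor$. Subjects are independent, and each is inspected at $t_i$ with probability $\pi_i$, independently of the event time. For $1<i<K$ we have $\pi_i=G(t_i)-G(t_{i-1})$, where $G$ is a fixed distribution function. Let $N_i$ be the number of subjects inspected at $t_i$, and let $Z_i$ be the number of them who have had the event. Write $F_i=F(t_i)$.

The NPMLE $(\hat F_i)$ is the isotonic regression of $Z_i/N_i$ with weights $N_i$. At points with $N_i=0$ any nondecreasing extension may be used. If $[u,v]$ is the level set of $\hat F$ containing $i$, then [Robertson, Wright and Dykstra (1988)]
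$$
\sum_{j=u}^k(Z_j-\hat F_iN_j)\ge0\quad(k\ge u),\qquad
\sum_{j=k}^v(Z_j-\hat F_iN_j)\le0\quad(k\le v).
\tag{2.1}
$$

Fix $a<a_0<b_0<b$. Put $\mathcal I=\{i:t_i\in[a_0,b_0]\}$ and $M=|\mathcal I|$. The following assumptions hold throughout.

**(A1)** On a neighborhood of $[a_0,b_0]$, $F$ and $G$ have positive, Hölder continuous densities $f$ and $g$.

**(A2)** The sequence $n\delta$ is bounded away from zero, and $\delta\le n^{-\gamma_0}$ for some $\gamma_0\in(0,1/3]$ and all large $n$.

Assumption (A2) covers $\delta=cn^{-\gamma}$ for every $\gamma\in(0,1]$, but it does not require a power law. Define
$$
\alpha=\{F(1-F)/g\}^{1/2},\qquad \nu=f/\alpha,\qquad c_n=n^{1/3}\delta,
$$
$$
s_i=\frac{\alpha(t_i)}{\sqrt{n\delta}},\qquad
\lambda_i=\frac{f(t_i)\delta}{s_i}=c_n^{3/2}\nu(t_i).
$$
Thus $s_i$ is the nominal standard error of one raw average, and $\lambda_i$ is one grid increment of $F$ in these units.

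Let $(\xi_j)_{j\in\mathbb Z}$ be independent standard normal variables. For $\lambda>0$, let $(\tilde y_j)$ be the isotonic regression of $(\xi_j+\lambda j)_{j\in\mathbb Z}$, that is, the slope sequence of the greatest convex minorant of its partial sums. It satisfies (2.1) with unit weights. The errors
$$
e_j=\tilde y_j-\lambda j
$$
are stationary and are increasing functions of $\xi$. Moreover, $(-e_{-j})$ has the same law as $(e_j)$.

We write $S_\lambda=e_0$. The boundary law of TBK is the law of $\alpha c^{-1/2}S_\lambda$ with $\lambda=c^{3/2}\nu$. Our results involve the two functions
$$
q_\lambda(x)=P(x<S_\lambda\le x+\lambda),\qquad
I_\lambda(x)=\frac12\sum_{k\ge0}(x-k\lambda)_+^2 .
$$
Comparison of the sum with an integral gives
$$
\frac{x^3}{6\lambda}+\frac{x^2}4\le I_\lambda(x)\le\frac{x^3}{6\lambda}+\frac{x^2}2,\qquad x\ge0.
\tag{2.2}
$$

Finally, we record some known facts. Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Let $0<E_1<E_2<\cdots$ be the roots of $\operatorname{Ai}(-2^{1/3}E)=0$, where $\operatorname{Ai}$ is the Airy function, and set
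$$
C_0=\frac{2^{-1/6}}{\operatorname{Ai}'(-2^{1/3}E_1)},\qquad
\rho=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\approx0.5826,
$$
where $\zeta$ is the Riemann zeta function. By Theorem 4.2 of TBK, $\lambda^{-1/3}S_\lambda$ converges in law as $\lambda\to0$ to $2^{2/3}$ times a Chernoff variable. The density $p$ of this limit is positive and continuous, and by Groeneboom (1989, Corollary 3.4),
$$
p(X)\sim\sqrt2\,C_0X\exp(-X^3/6-E_1X),\qquad X\to\infty.
\tag{2.3}
$$
A random walk with $N(x,1)$ steps, $x>0$, stays positive forever with probability
$$
\chi(x)=\exp\Big\{-\sum_{k\ge1}k^{-1}\bar\Phi(x\sqrt k)\Big\},
$$
and $\chi(x)\sim\sqrt2\,x$ as $x\to0$ [Siegmund (1985), Chang and Peres (1997)].

## 3. Asymptotic results

### 3.1. Results for all grids

The *coverage* of deterministic positive half-widths $(w_i)_{i\in\mathcal I}$ is
$$
P(|\hat F_i-F_i|\le w_i\text{ for all }i\in\mathcal I).
$$
We call the half-widths *slowly varying* if, for every $\varepsilon>0$,
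$$
\max\{|w_i/w_j-1|:|t_i-t_j|\le n^{-\varepsilon}\}=o(1/\log n).
$$

**Theorem 3.1.** *If $(w_i)$ is slowly varying and $\max_iq_{\lambda_i}(w_i/s_i)=O(1/M)$, then its coverage is*
$$
\exp\Big\{-2\sum_{i\in\mathcal I}q_{\lambda_i}(w_i/s_i)\Big\}+o(1).
\tag{3.1}
$$
*For fixed $\tau>0$ and large $n$, the equation $q_{\lambda_i}(x)=\tau/M$ has a unique positive root $x_\tau(\lambda_i)$. The half-widths $s_ix_\tau(\lambda_i)$ are slowly varying and have limiting coverage $e^{-2\tau}$. Equivalently,*
$$
\max_{i\in\mathcal I}\big\{-\log q_{\lambda_i}(|\hat F_i-F_i|/s_i)\big\}-\log(2M)
$$
*converges to the standard Gumbel law.*

To make (3.1) explicit we need the tail of $q_\lambda$ up to a factor $1+o(1)$. Let $\omega_\lambda$ be the largest eigenvalue of the operator
$$
(\mathcal Tw)(z)=\int_0^\infty\phi(z'-z)w(z')e^{-\lambda z'}\,dz'
$$
on $L^2((0,\infty),e^{-\lambda z}dz)$, and put
$$
J_\lambda(x)=\frac{x^3}{6\lambda}+\frac{x^2}4+\frac{\lambda x}{12}.
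$$

**Theorem 3.2** (Tails of the boundary laws).

(a) *As $\lambda\to0$,*
$$
\log\omega_\lambda=-E_1\lambda^{2/3}+\rho\lambda+O(\lambda^{7/6}).
$$
*If also $x/\lambda^{1/3}\to\infty$, then*
$$
q_\lambda(x)\sim C_0\lambda^{1/3}\chi(x)\,\omega_\lambda^{x/\lambda}e^{-J_\lambda(x)}.
$$

(b) *There is a positive, jointly continuous function $\Psi_\lambda(x)$, periodic in $x$ with period $\lambda$, such that*
$$
q_\lambda(x)\sim\Psi_\lambda(x)\,\omega_\lambda^{x/\lambda}e^{-J_\lambda(x)}
$$
*as $x\to\infty$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$.*

(c) *As $\lambda\to\infty$, we have $\omega_\lambda\sim(\lambda\sqrt{2\pi})^{-1}$. Uniformly in $x=k\lambda+y$, where $k\ge0$ is an integer and $0\le y<\lambda$,*
$$
q_\lambda(x)\sim e^{y^2/2}\bar\Phi(y)\Phi(\lambda-y)\,\omega_\lambda^k e^{-I_\lambda(x)}.
$$

In particular, the size of the largest error is governed by the statistic
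$$
D_n=\max_{i\in\mathcal I}I_{\lambda_i}(|\hat F_i-F_i|/s_i).
$$

**Corollary 3.3.** *On every grid satisfying* (A2), *$D_n/\log\min(K,n^{1/3})\to1$ in probability.*

From now on the nominal level is $1-\eta\in(0,1)$, and $\tau=-\frac12\log(1-\eta)$.

### 3.2. The case $c_n\asymp(\log n)^{-2/3}$

The *Chernoff band* has half-widths
$$
w_i=s_i\lambda_i^{1/3}X_n=\{\alpha^2(t_i)f(t_i)/n\}^{1/3}X_n,
\qquad\text{where }\ p(X_n)\sum_{i\in\mathcal I}\lambda_i^{2/3}=\tau,\quad X_n>0 .
$$
The sum is asymptotic to $n^{1/3}\int_{a_0}^{b_0}\nu^{2/3}$, whatever the grid. This is the calibration given by the continuous-time theory of Durot, Kulikov and Lopuhaä (2012). Define
$$
\Theta(x)=\frac{\chi(x)}{\sqrt2\,x}\exp\Big(\rho x-\frac{x^2}4\Big),\qquad \Theta(0)=1,\quad\Theta(\infty)=0 .
$$

**Theorem 3.4.** *If $c_n(\log n)^{2/3}\to\kappa\in[0,\infty]$, the coverage of the Chernoff band tends to $(1-\eta)^{\vartheta(\kappa)}$, where*
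$$
\vartheta(\kappa)=\frac{\int_{a_0}^{b_0}\nu(t)^{2/3}\,\Theta\big(\kappa^{1/2}\{2\nu(t)\}^{1/3}\big)\,dt}{\int_{a_0}^{b_0}\nu(t)^{2/3}\,dt}.
$$
*The function $\vartheta$ decreases strictly from $1$ to $0$. Hence the band is asymptotically exact if and only if $c_n(\log n)^{2/3}\to0$.*

### 3.3. The case $c_n\asymp(\log n)^{1/3}$

On this scale the grid changes even the leading term of the largest error.

**Theorem 3.5** (The cascade). *Suppose that $c_n(\log n)^{-1/3}\to\kappa\in(0,\infty)$, and let $\mu(t)>0$ solve*
$$
\sum_{k\ge0}(\mu(t)-k)_+^2=\frac2{3\kappa^3\nu(t)^2}.
\tag{3.2}
$$
*Then*
$$
\max_{i\in\mathcal I}\frac{|\hat F_i-F_i|}{\delta f(t_i)\mu(t_i)}\to1\quad\text{in probability}.
$$
*If $m-1<\mu(t)<m$ on $[a_0,b_0]$ for an integer $m\ge1$, then for every real $z$,*
$$
P\Big(D_n\le\log M-\frac m2\log\log n+z\Big)\to\exp(-\Lambda_me^{-z}),
$$
*where*
$$
\Lambda_m=\frac2{b_0-a_0}\int_{a_0}^{b_0}\frac{dt}{\{2\pi\kappa^3\nu(t)^2\}^{m/2}\{\mu(t)-m+1\}} .
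$$

Phase $m$ occurs when the right side of (3.2) lies between $1^2+\cdots+(m-1)^2$ and $1^2+\cdots+m^2$. In that phase
$$
\mu=\frac{m-1}2+\Big(\frac2{3m\kappa^3\nu^2}-\frac{m^2-1}{12}\Big)^{1/2}.
$$
At each of the values $1,5,14,30,\ldots$, the second derivative of $\mu$ with respect to $\kappa$ jumps, and the coefficient of $\log\log n$ changes by $1/2$.

Only the first phase is Gaussian. The *Gaussian band* has half-widths $s_iz_n$, where $M\bar\Phi(z_n)=\tau$.

**Theorem 3.6.** *On every grid satisfying* (A2), *the Gaussian band has coverage $(1-\eta)^{\vartheta_n}+o(1)$, where*
$$
\vartheta_n=\frac1M\sum_{i\in\mathcal I}\Phi(\lambda_i-z_n).
$$

Suppose that $c_n(\log n)^{-1/3}\to\kappa\in[0,\infty]$. Then $\vartheta_n$ tends to the fraction of $[a_0,b_0]$ on which $\kappa^3\nu^2>2/3$, provided that equality holds only on a null set.

### 3.4. A discussion of the boundary phenomena

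Theorems 3.4 and 3.6 show that both classical bands have limiting coverage one whenever
$$
(\log n)^{-2/3}\ll c_n\ll(\log n)^{1/3}.
$$
This range includes the boundary case $\delta=cn^{-1/3}$ for every $c$. In that case $J_\lambda(x)=(x+\lambda/2)^3/(6\lambda)+O(x)$, so Theorem 3.2(b) gives
$$
n^{1/3}s_ix_\tau(\lambda_i)=\{2\alpha^2(t_i)f(t_i)\log n\}^{1/3}-\tfrac12cf(t_i)+O((\log n)^{-1/3}).
$$
The half-width of the Chernoff band is therefore too large by half a grid increment of $F$. That of the Gaussian band is too large by a factor of order $(\log n)^{1/6}$.

The cascade has a simple interpretation. The cheapest way to raise $\tilde y_0$ to a level $x$ is to raise every observation at $k\ge0$ whose mean $k\lambda$ is below $x$ up to that level. The cost of doing so is $I_\lambda(x)$, and $m$ is the number of observations involved. The lower boundary has another source. It occurs when the threshold becomes comparable with the standard error of one raw average, so that the individual steps of the partial sum process matter.

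It is useful to compare this with the dense, Pickands and sparse grids for the maximum of a sampled Gaussian process [Piterbarg (2004)]. Our $\Theta$ plays the role of a ratio of Pickands constants. In our problem, however, the grid changes the estimator itself, and this produces the cascade. That a spacing of order $(\log n/n)^{1/3}$ can make isotonization inactive is familiar from the argument of Kiefer and Wolfowitz (1976). Theorem 3.5 describes what happens while it is still active.

## 4. Adaptive inference for $F$ on an interval

Theorem 3.1 makes no reference to a regime, so it can be used without choosing one. Given estimates $\hat s_i$ and $\hat\lambda_i$, consider the band
$$
\hat F_i\pm\hat s_i\,x_\tau(\hat\lambda_i),\qquad i\in\mathcal I.
\tag{4.1}
$$
Set $x_\tau=0$ if its defining equation has no positive root.

**Theorem 4.1.** *Suppose that*
$$
\max_{i\in\mathcal I}\big(|\hat s_i/s_i-1|+|\hat\lambda_i/\lambda_i-1|\big)=o_P(1/\log n).
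\tag{4.2}
$$
*Then, along every sequence of grids satisfying* (A2), *the band* (4.1) *contains all $F_i$, $i\in\mathcal I$, with probability tending to $1-\eta$.*

*Proof.* By Lemma A.2(iv), there is a deterministic sequence $\varepsilon_n=o(1/\log n)$ such that, with probability tending to one, the half-widths in (4.1) lie between $(1-\varepsilon_n)s_ix_\tau(\lambda_i)$ and $(1+\varepsilon_n)s_ix_\tau(\lambda_i)$. Both of these families are slowly varying. By Lemma A.2(ii) and (3.1), both have limiting coverage $e^{-2\tau}=1-\eta$. ∎

Between $t_i$ and $t_{i+1}$ one may use the lower limit at $t_i$ and the upper limit at $t_{i+1}$. Since $F$ is monotone, this does not change the coverage.

## 5. A practical procedure

Let $j=\lceil K^{3/4}\rceil$, and let $\bar N_i$ be the average of $N_{i-j},\ldots,N_{i+j}$. Take
$$
\hat s_i^2=\frac{\hat F_i(1-\hat F_i)}{\bar N_i},\qquad
\hat\lambda_i=\frac{\hat F_{i+j}-\hat F_{i-j}}{2j\hat s_i}.
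$$
These estimates satisfy (4.2). Indeed, the window $j\delta\asymp K^{-1/4}$ lies between constant multiples of $n^{-1/4}$ and $n^{-\gamma_0/4}$. Bernstein's inequality and (A1) give
$$
\bar N_i=n\delta g(t_i)\{1+O_P(n^{-\varepsilon})\}
$$
uniformly in $i$, for some $\varepsilon>0$. By Lemma A.4(i), the error of $\hat F$ is uniformly $O_P(n^{-1/3}\sqrt{\log n})$. Hence both estimates have polynomially small relative error.

No simulation of rare events is needed to find $x_\tau$. For $z\ge0$ and real $y$, define
$$
u_\lambda(z,y)=P\Big(z+\sum_{j=0}^k(\xi_j+\lambda j-y)>0\text{ for all }k\ge0\Big),\qquad h_\lambda(y)=u_\lambda(0,y).
$$
Lemma A.1 shows that
$$
q_\lambda(x)=h_\lambda(x)\,h_\lambda(-x-\lambda).
\tag{5.1}
$$
Conditioning on the first step gives
$$
u_\lambda(z,y)=\int_0^\infty\phi(z'-z+y)\,u_\lambda(z',y-\lambda)\,dz'.
\tag{5.2}
$$
Start from the constant function $1$ at $y-k\lambda$ and apply (5.2) $k$ times. The result decreases to $u_\lambda(z,y)$ as $k\to\infty$. Thus the critical values require only one-dimensional integrals and a search for a root.

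## 6. Concluding discussion

The boundary laws, introduced for inference at one point, also calibrate simultaneous inference on every grid considered here. The single pointwise boundary is replaced by one transition at $c_n\asymp(\log n)^{-2/3}$ and infinitely many at $c_n\asymp(\log n)^{1/3}$.

*Limitations.* The results concern a fixed $F$ and an interior interval. They do not give coverage uniformly over all distribution functions. We assume Hölder continuous densities, which is slightly more than the pointwise theory needs, because the half-widths must be known to relative accuracy $o(1/\log n)$. Convergence to extreme value limits can be slow, and we have not studied the band by simulation.

*Further possibilities.* The ends of the grid, where the fit is one-sided, need a separate analysis. It would also be interesting to know whether bands obtained by inverting likelihood ratio tests have a similar cascade.

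## Appendix: Proofs

Formula (5.1) is a discrete form of the factorization of Chernoff (1964). Upcrossing counts and blocking are standard in extreme value theory [Leadbetter, Lindgren and Rootzén (1983)], and strong approximation is also the starting point of Durot, Kulikov and Lopuhaä (2012). The change of measure that leads to $\mathcal T$ is the discrete version of the one in Groeneboom (1989). The convergence of such operators to an Airy limit is known from Ioffe, Shlosman and Velenik (2015); we give a short argument for the case we need.

We use the inequality of Harris (1960): increasing events in independent variables are positively correlated. We also use the exponential martingale bound
$$
P\Big(\sup_{k\ge m}k^{-1}(\xi_1+\cdots+\xi_k)\ge x\Big)\le e^{-mx^2/2},\qquad x>0.
\tag{A.1}
$$

Put
$$
L=\log n,\qquad\sigma=\min(1,c_n^{1/2}),\qquad r=\sigma^{-2}.
$$
Constants $C$ may change from line to line. By (A2),
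$$
r\le Cn,\qquad r\delta\le n^{-\gamma_0},\qquad M/r\ge n^{\gamma_0}/C,\qquad s_i\sigma\le Cn^{-1/3}.
$$
If $\lambda\asymp c_n^{3/2}$, then either $r=1$ and $\lambda\ge1/C$, or $\lambda\asymp\sigma^3$.

### A.1. The Gaussian sequence

**Lemma A.1.**

(i) *Formula* (5.1) *holds. The function $q_\lambda(x)$ is jointly log-concave in $(\lambda,x)$ and nonincreasing in $x\ge0$.*

(ii) *For $x\ge0$, $\ q_{\lambda/2}(0)^4e^{-24I_\lambda(x)}\le q_\lambda(x)\le e^{-I_\lambda(x)}$.*

(iii) *The function $\chi(x)/x$ is nonincreasing. For $x>0$ we have $h_\lambda(-x-\lambda)\ge\chi(x)$, and the ratio of the two sides tends to one whenever $I_\lambda(x)\to\infty$.*

*Proof.* (i) By stationarity, $q_\lambda(x)=P(\tilde y_{-1}\le x<\tilde y_0)$. Up to a null set, this event is the intersection of the independent events
$$
A^+=\Big\{\sum_{j=0}^k(\xi_j+\lambda j-x)>0\ \ \forall k\ge0\Big\},\qquad
A^-=\Big\{\sum_{j=1}^k(\xi_{-j}-\lambda j-x)<0\ \ \forall k\ge1\Big\}.
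$$
This gives (5.1). The constraints are linear in $(\xi,\lambda,x)$. Marginals of log-concave functions are log-concave [Prékopa (1973)], so log-concavity holds with finitely many constraints, and it passes to the limit. By (5.1), $q_\lambda$ is symmetric about $-\lambda/2$, which gives the monotonicity.

(ii) The weights $b_j=(x-\lambda j)_+$, $j\ge0$, are nonincreasing. On $A^+$, summation by parts gives $\sum b_j\xi_j\ge\sum b_j^2=2I_\lambda(x)$. The upper bound follows.

For the lower bound, add $x$ to each $\xi_j$ with $0\le j<2x/\lambda$. Under the shifted law, $A^+$ has probability at least $h_{\lambda/2}(0)$. The shift has squared norm at most $x^2+2x^3/\lambda\le12I_\lambda(x)$. The Cauchy–Schwarz inequality therefore gives
$$
h_\lambda(x)\ge h_{\lambda/2}(0)^2e^{-12I_\lambda(x)}.
$$
Now use $h_\lambda(x)^2\le q_\lambda(x)\le h_\lambda(x)$.

(iii) We have
$$
(\log\chi)'(x)=\sum_{k\ge1}k^{-1/2}\phi(x\sqrt k)\le\int_0^\infty t^{-1/2}\phi(x\sqrt t)\,dt=1/x,
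$$
which proves the first claim. The walk defining $h_\lambda(-x-\lambda)$ has drifts $x+\lambda j\ge x$, $j\ge1$, which proves the second.

Fix $\theta>0$ and let $k=\lfloor\theta x/\lambda\rfloor$. The first $k$ drifts are at most $(1+\theta)x$. For the walk with constant drift $(1+\theta)x$, apply Harris's inequality to positivity up to time $k$ and positivity after time $k$. With (A.1), this gives
$$
(1+\theta)\chi(x)\ge\chi((1+\theta)x)\ge h_\lambda(-x-\lambda)\{1-e^{-(k+1)x^2/2}\}.
$$
By (2.2), $(k+1)x^2\to\infty$ when $I_\lambda(x)\to\infty$. Let $\theta\downarrow0$. ∎

Call a sequence $(\lambda,x)$ *critical* if $\lambda\asymp c_n^{3/2}$, $x\ge0$ and $n^{-C}\le q_\lambda(x)\le C/M$ for some $C$. The next two lemmas hold for every such sequence. They therefore hold uniformly when the constants in this definition are fixed.

**Lemma A.2.** *Let $(\lambda,x)$ be critical. For large $n$ the following hold.*

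(i) *$|\log q_\lambda(\theta x)-\log q_\lambda(x)|\ge|\theta-1|L/C$ for all $\theta\ge0$.*

(ii) *If $\lambda'/\lambda$ and $x'/x$ lie in $[3/4,5/4]$, then*
$$
|\log q_{\lambda'}(x')-\log q_\lambda(x)|\le CL(|\lambda'/\lambda-1|+|x'/x-1|).
$$

(iii) *$I_\lambda(x)\asymp L$, $\ x\ge\sigma/C$ and $x/\lambda\le CrL^{1/3}$.*

(iv) *The root $x_\tau(\lambda)$ exists and is unique. For $\lambda'/\lambda\in[3/4,5/4]$,*
$$
|x_\tau(\lambda)/x_\tau(\lambda')-1|\le C|\lambda'/\lambda-1|.
$$

*Proof.* The variable $S_\lambda$ is symmetric. It has no atoms, since it equals one of countably many Gaussian averages. Hence $\sum_{k\ge0}q_\lambda(k\lambda)=1/2$. By Lemma A.1, the $k$th term is at most $\min\{q_\lambda(0),e^{-\lambda^2k^3/6}\}$, so the terms with $k>rL$ have sum $o(1)$. Consequently
$$
q_\lambda(0)\ge1/(CrL)\qquad\text{whenever }\lambda\asymp c_n^{3/2}.
\tag{A.2}
$$
Thus $\log q_\lambda(0)-\log q_\lambda(x)\ge L/C$. Concavity gives (i). Together with (A.2), it also gives the existence and uniqueness in (iv).

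Lemma A.1(ii) gives $I_\lambda(x)\le CL$. By (2.2), (A.2) and the lower bound in that lemma, $\log q$ takes values in $[-CL,0]$ on $[\lambda/2,3\lambda/2]\times[x/2,3x/2]$. A concave function with these bounds satisfies (ii).

Choose $x_1\ge x$ with $I_\lambda(x_1)=C_1L$, where $C_1$ is a large constant. Then $\log q_\lambda(x_1)\ge-CL$, so (i) gives $x_1\le Cx$. Hence $I_\lambda(x)\asymp L$. The rest of (iii) follows from (2.2).

Finally, take $x=x_\tau(\lambda)$ and $x'=x_\tau(\lambda')$, so that $q_\lambda(x)=q_{\lambda'}(x')$. Apply (i) at $(\lambda',x')$ and (ii) at $(\lambda,x)$ to obtain
$$
|x/x'-1|L/C\le|\log q_{\lambda'}(x)-\log q_\lambda(x)|\le CL|\lambda'/\lambda-1|.\qquad∎
$$

The next lemma says that upcrossings of a high level do not cluster, on any grid.

**Lemma A.3.** *If $(\lambda,x)$ is critical and $\ell\asymp rL^3$, then*
$$
P\Big(\max_{0\le j\le\ell}|e_j|>x\Big)\sim2\ell q_\lambda(x).
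$$

*Proof.* The event $A_j=\{\tilde y_{j-1}\le\lambda j+x<\tilde y_j\}$ has probability $q_\lambda(x)$. Splitting according to the first exceedance gives
$$
P\Big(\max_{0\le j\le\ell}e_j>x\Big)=P(S_\lambda>x)+\sum_{j=1}^\ell P(A_j,\ e_0\le x,\ldots,e_{j-1}\le x).
\tag{A.3}
$$
By Lemma A.2(i) and (iii),
$$
P(S_\lambda>x)=\sum_{k\ge0}q_\lambda(x+k\lambda)\le C(1+x/\lambda)q_\lambda(x)=o(\ell q_\lambda(x)).
$$
We claim that
$$
P\Big(\max_{1\le j\le\ell}e_{-j}>x\ \Big|\ A_0\Big)\to0.
\tag{A.4}
$$

Let $y^-$ be the isotonic regression computed from the negative indices alone. On $A_0=A^+\cap A^-$ it agrees with $\tilde y$ at those indices. Also $A^-=\{y^-_{-1}\le x\}$ up to a null set, and $A^+$ is independent of $y^-$. The probability in (A.4) therefore equals
$$
P(y^-_{-j}>x-\lambda j\text{ for some }1\le j\le\ell\mid A^-).
$$
Fix $\theta\in(0,1/2)$ and let $k=\lfloor\theta x/(2\lambda)\rfloor$.

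An exceedance with $j\le2k$ forces $y^-_{-1}>(1-\theta)x$. By Lemma A.1(iii), its conditional probability is at most
$$
1-\frac{h_\lambda(-(1-\theta)x-\lambda)}{h_\lambda(-x-\lambda)}\le\theta+o(1).
$$

An exceedance with $2k<j\le\ell$ is an increasing event, while $A^-$ is decreasing. By Harris's inequality it suffices to bound its unconditional probability. Given such a $j$, let $u\le-j$ be the first index of the level set of $y^-$ at $-j$. Let $v$ be the multiple of $k+1$ in $[-j+k,-j+2k]$. By (2.1), the average of $\xi$ over $[u,v]$ exceeds $x-2\lambda k\ge x/2$, and this interval contains at least $k+1$ points.

There are at most $\ell/(k+1)$ choices of $v$. By Lemma A.2(iii), $k+1\ge r/C$ and $(k+1)x^2\ge L/C$, with $C$ depending on $\theta$. So (A.1) bounds the probability by
$$
CL^3e^{-(k+1)x^2/8}=o(1).
$$
Letting $\theta\downarrow0$ proves (A.4).

By stationarity, (A.3) is therefore asymptotic to $\ell q_\lambda(x)$. By symmetry, so is the probability of a value below $-x$. One of these two events is increasing and the other is decreasing. Their intersection thus has probability $O(\ell^2q_\lambda(x)^2)=o(\ell q_\lambda(x))$. ∎

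### A.2. Proof of Theorem 3.1

Partition $\mathcal I$ into blocks $B$ of consecutive indices, with $rL^3\le|B|\le3rL^3$. Let $R=\lceil rL^2\rceil$. Form $B^+$ by adding $R$ indices at each end of $B$, and form $B^-$ by removing $R$ indices at each end. A subscript $B$ denotes evaluation at the first index of $B$. Let $e^B$ be the Gaussian error sequence with slope $\lambda_B$. All blocks use the same $\xi$.

**Lemma A.4.** *There is an $\varepsilon>0$ and, for each $n$, a coupling of the data with $\xi$ such that the following hold with probability tending to one.*

(i) *$|\hat F_i-F_i|\le Cs_i\sigma\sqrt L$ for all $t_i$ in a fixed neighborhood of $[a_0,b_0]$.*

(ii) *For all $B$ and all $j\in B^-$, the error $e^B_j$ is unchanged if the isotonic regression is computed from the indices in $B$ alone.*

(iii) *With $d=\lceil n^{-\varepsilon}r\rceil$, for all $B$ and all $i\in B$,*
$$
e^B_{i-d+1}-Cn^{-\varepsilon}\sigma\le\frac{\hat F_i-F_i}{s_B}\le e^B_{i+d-1}+Cn^{-\varepsilon}\sigma .
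$$

*Proof.* Each bound below holds simultaneously for all the indices concerned, with probability tending to one.

*Localization.* Hoeffding's inequality, applied given the inspection times, yields
$$
\Big|\sum_{j=u}^v(Z_j-F_jN_j)\Big|\le C\Big(L\sum_{j=u}^vN_j\Big)^{1/2}\qquad\text{for all }u\le v.
$$
Since $n\delta r\ge n^{2/3}$, every run of $\lceil r\rceil$ grid points near $[a_0,b_0]$ receives at least $n\delta r/C$ subjects. Taking $k=i+\lceil r\rceil-1$ in (2.1) gives
$$
\hat F_i\le F_k+C\{L/(n\delta r)\}^{1/2}\le F_i+Cs_i\sigma\sqrt L .
$$
The lower bound is symmetric, so (i) holds.

The same argument, with (A.1) in place of Hoeffding's inequality, gives $P(|e_j^B|>\sigma L)\le2e^{-L^2/8}$. Hence $|e^B_j|\le\sigma L$ for all $B$ and all $j$ within $2R$ of $B$. It follows that every level set $[u,v]$ of either fit that meets $B^+$ satisfies
$$
\lambda_B(v-u)\le C\sigma L.
\tag{A.5}
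$$
In particular, $v-u<R$. By (2.1), the ends of the level set at $j$ form a saddle point in the max–min formula for the fit at $j$. For $j\in B^-$ these ends lie in $B$, which proves (ii).

*Coupling.* Generate the data from $n$ uniform variables. To do so, divide $[0,1]$ into cells of lengths $\pi_1F_1,\ldots,\pi_KF_K$, followed by cells of lengths $\pi_1(1-F_1),\ldots,\pi_K(1-F_K)$. By Komlós, Major and Tusnády (1975), there is a Brownian motion $W$ such that the number of these variables in $[0,t]$ is
$$
nt+\sqrt n\{W(t)-tW(1)\}+O(L),\qquad\text{uniformly in }t.
$$
For $t_j$ near $[a_0,b_0]$, let $U_j$ and $U_j'$ be the standardized increments of $W$ over the two cells with index $j$. Set
$$
\xi_j=\sqrt{1-F_j}\,U_j-\sqrt{F_j}\,U'_j,\qquad
\xi'_j=\sqrt{F_j}\,U_j+\sqrt{1-F_j}\,U'_j,
$$
and extend $\xi$ independently to $\mathbb Z$. For $\beta\in[0,1]$ we then have
$$
\begin{aligned}
\sum_{j=u}^v(Z_j-\beta N_j)={}&\{n-\sqrt nW(1)\}\sum_{j=u}^v\pi_j(F_j-\beta)\\
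&+\sum_{j=u}^v\sqrt{n\pi_j}\Big\{\sqrt{F_j(1-F_j)}\,\xi_j+(F_j-\beta)\xi'_j\Big\}+O(L).
\end{aligned}
$$

Take $\beta=F_i+s_By$, where $i\in B$ and $|y|\le\sigma L^2$. Let $u\le i\le v$ with $\lambda_B(v-u)\le\sigma L^2$, so that the sums have at most $CrL^2$ terms. Divide the last display by $n\delta g_Bs_B\asymp\sqrt{n\delta}$. By (A1), the functions $f$, $g$, $F$ and $1-F$ vary over the relevant indices by factors $1+O(n^{-3\varepsilon})$, for some $\varepsilon\in(0,1/10)$. We treat the three terms in turn.

- The first differs from $\sum\{\lambda_B(j-i)-y\}$ by $O(n^{-3\varepsilon}\cdot rL^2\cdot\sigma L^2)$.
- The second differs from $\sum\xi_j$ by an affine function of $y$. At $y=\pm\sigma L^2$, this difference is centered Gaussian with standard deviation $O(n^{-3\varepsilon}\sqrt r\,L)$. A union bound over $(i,u,v)$ costs a factor $O(\sqrt L)$.
- The third is $O(L/\sqrt{n\delta})=O(Ln^{-1/3}/\sigma)$.

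Since $r\sigma=\sqrt r=1/\sigma$, we obtain
$$
\bigg|\sum_{j=u}^v\frac{Z_j-(F_i+s_By)N_j}{n\delta g_Bs_B}-\sum_{j=u}^v\{\xi_j+\lambda_B(j-i)-y\}\bigg|\le\frac{n^{-2\varepsilon}}\sigma .
\tag{A.6}
$$

*Comparison.* Let $u$ be the first index of the level set of $\hat F$ at $i$. Let $v$ be the last index of the Gaussian level set at $i+d-1$. By (A.5), we may use (A.6) on $[u,v]$.

By (2.1), the first sum in (A.6) is nonnegative at $y=(\hat F_i-F_i)/s_B$, and the second sum is nonpositive at $y=e^B_{i+d-1}+\lambda_B(d-1)$. The second sum has slope at most $-d$ in $y$. Therefore
$$
\frac{\hat F_i-F_i}{s_B}\le e^B_{i+d-1}+\lambda_B(d-1)+\frac{n^{-2\varepsilon}}{\sigma d}\le e^B_{i+d-1}+Cn^{-\varepsilon}\sigma .
$$
The last step uses $d=1$ when $r=1$, and $\lambda_B\asymp\sigma^3$ otherwise. The lower bound in (iii) follows by reversing the directions. ∎

*Proof of Theorem 3.1.* Put $x_B=w_B/s_B$ and $Q_B=2|B|q_{\lambda_B}(x_B)$. Either $(\lambda_B,x_B)$ is critical with $q_{\lambda_B}(x_B)\ge M^{-2}$, or $x_B$ exceeds the critical value $x_B'$ at which $q_{\lambda_B}(x_B')=M^{-2}$. In both cases $x_B\ge\sigma/C$.

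By slow variation and Lemma A.4(iii), there is a sequence $\varepsilon_n=o(1/L)$ with the following property. On the event of that lemma, failure of the band in $B$ is implied by $\mathcal E_B^-$ and implies $\mathcal E_B^+$, where
$$
\mathcal E_B^\pm=\Big\{\max_{j\in B^\pm}|e_j^B|>(1\mp\varepsilon_n)x_B\Big\}.
$$
Lemmas A.2(ii) and A.3 give, uniformly in $B$,
$$
P(\mathcal E_B^\pm)=Q_B+o(|B|/M),\qquad
2\sum_{i\in B}q_{\lambda_i}(w_i/s_i)=Q_B+o(|B|/M).
$$
When $x_B>x_B'$, these relations hold because comparison with $x'_B$ makes every term $O(|B|/M^2)$.

It follows that $\sum_BP(\mathcal E_B^+\setminus\mathcal E_B^-)=o(1)$. By Lemma A.4(ii), the events $\mathcal E_B^-$ agree with independent events outside a set of probability $O(ne^{-L^2/8})$. Since $\max_BQ_B\to0$ and $\sum_BQ_B=O(1)$, the coverage is
$$
\prod_B(1-Q_B)+o(1)=\exp\Big(-\sum_BQ_B\Big)+o(1).
$$
This proves (3.1). The remaining assertions follow from Lemma A.2(iv) and (A1). ∎

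### A.3. Proof of Theorem 3.2

We omit the subscript $\lambda$. The operator $\mathcal T$ is self-adjoint, nonnegative definite and Hilbert–Schmidt, and its norm is at most one. Its kernel is strictly positive. Hence its eigenvalues satisfy $\omega=\omega_1>\omega_2\ge\cdots$, and $\omega$ has a positive unit eigenfunction $\psi$.

Put $v_y(z)=e^{J(y)-yz}u(z,y)$. Since $J(y)-J(y-\lambda)=y^2/2$, the recursion (5.2) becomes $v_y=\mathcal Tv_{y-\lambda}$. The function
$$
\Psi(y)=\omega^{-y/\lambda}\psi(0)\langle\psi,v_y\rangle,\qquad y\ge0,
$$
is therefore positive and has period $\lambda$.

Let $x=y+m\lambda$, with $y\ge0$ and integers $m\ge k\ge1$. Because $(\mathcal Tw)(0)=\langle\phi,w\rangle$, we have $e^{J(x)}h(x)=\langle\mathcal T^{k-1}\phi,\mathcal T^{m-k}v_y\rangle$. Separating the component along $\psi$ gives
$$
\big|\omega^{-x/\lambda}e^{J(x)}h(x)-\Psi(x)\big|
\le\omega^{-k-y/\lambda}\,\|\mathcal T^{k-1}\phi\|\,\|v_y\|\,(\omega_2/\omega)^{m-k}.
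\tag{A.7}
$$

**Part (b).** Multiplication by $e^{-\lambda z/2}$ carries $\mathcal T$ to an operator on $L^2(dz)$ that is continuous in $\lambda$ in Hilbert–Schmidt norm. Thus $\omega_2/\omega$ is bounded away from one on compact sets, and $\Psi$ is jointly continuous. Apply (A.7) with $k=1$ and $0\le y<\lambda$, and note that $h(-x-\lambda)\to1$.

**Part (c).** Normalize the underlying measure to be the probability measure $\lambda e^{-\lambda z}dz$. Then $\lambda\sqrt{2\pi}\,\mathcal T$ has kernel $e^{-(z-z')^2/2}$, which differs from the constant kernel $1$ by $O(\lambda^{-2})$ in Hilbert–Schmidt norm. Hence $\lambda\sqrt{2\pi}\,\omega\to1$, and the unit eigenfunction is $1+o(1)$ in $L^2$.

For $0\le y<\lambda$, the function $v_y(z)$ is proportional to
$$
\int_0^\infty\phi(z'-z)e^{-yz'}u(z',y-\lambda)\,dz',
$$
and here $1/3\le u\le1$ for large $\lambda$. This integral is at least $1/\{C(1+y)\}$ at $z=0$, and its derivative is bounded by $C/(1+y)$. So $v_y/v_y(0)=1+o(1)$ in $L^2$, uniformly in $y$. Decomposing along the eigenfunction gives $(\mathcal T^kv_y)(0)\sim\omega^kv_y(0)$, uniformly in $k\ge0$. For $x=k\lambda+y$ this reads
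$$
h(x)\sim\omega^ke^{J(y)-J(x)}h(y)=\omega^ke^{y^2/2-I(x)}h(y).
$$

It remains to find $h(y)$. For all $\lambda$ and $y$,
$$
h(y)=\bar\Phi(y)\,\mathbb E\{u(\xi_0-y,y-\lambda)\mid\xi_0>y\},\qquad
u(z,y-\lambda)\le\Phi(\lambda-y+z).
\tag{A.8}
$$
As $\lambda\to\infty$, the inequality becomes an equality up to $o(1)$, uniformly in $z\ge0$ and $y\le3\lambda/2$. Indeed, all later increments of the walk are then positive with probability tending to one.

If $y\le\lambda/2$, the conditional expectation in (A.8) and $\Phi(\lambda-y)$ both tend to one. If $y>\lambda/2$, the overshoot $\xi_0-y$ tends to zero in conditional mean. In both cases $h(y)\sim\bar\Phi(y)\Phi(\lambda-y)$. Since $h(-x-\lambda)\to1$, part (c) follows.

**Part (a).** In this part write $\sigma=\lambda^{1/3}$.

*Step 1: the spectral gap.* Let $b_1,\ldots,b_m$ be a Gaussian random walk bridge with $b_m=0$. Integrating out the starting point in the cyclic integral for the trace gives, for $m\ge2$,
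$$
\operatorname{tr}\mathcal T^m=\frac{\mathbb E\exp\{-\lambda\sum_{j=1}^m(b_j-\min b)\}}{\sqrt{2\pi}\,\lambda m^{3/2}} .
$$
Realize the bridge by sampling and scaling a standard Brownian bridge $\mathbb B$. If $m\sigma^2\to t>0$, bounded convergence gives the limit
$$
(2\pi t^3)^{-1/2}\,\mathbb E\exp\Big\{-t^{3/2}\int_0^1(\mathbb B-\min\mathbb B)\Big\}=\sum_{j\ge1}e^{-tE_j}.
$$
The integral has the law of the Brownian excursion area [Vervaat (1979)], and the identity is the known Laplace transform of that area [Darling (1983), Louchard (1984)]. The continuity theorem for Laplace transforms now gives
$$
-\sigma^{-2}\log\omega_j\to E_j\qquad\text{for each }j.
$$

*Step 2: the leading eigenvalue.* Write $Pw(z)=\int_0^\infty\phi(z'-z)w(z')\,dz'$. Start a driftless standard Gaussian walk at $z\ge0$, and let $V(z)$ be $z$ plus its mean overshoot on first entering $(-\infty,0]$. Then $PV=V$. Moreover,
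$$
V(z)=z+\rho+\Delta(z),
$$
where $\Delta$ decays exponentially. The constant $\rho$ is due to Chernoff (1965); see also Siegmund (1985). The rate follows from the renewal theorem of Stone (1965), since the ladder height has a density and exponential moments.

Let $A$ be the multiple of $\operatorname{Ai}(2^{1/3}(\cdot-E_1))$ with $A'(0)=1$. Then $A''(t)=2(t-E_1)A(t)$. For all real $t$ we also have $|A(t)-t|\le C|t|^3$ and $|A^{(4)}(t)|\le Ce^{-t}$. Set
$$
w(z)=A(t)+\sigma\Delta(z),\qquad t=\sigma(z+\rho).
$$
The equation $PV=V$ gives $P\Delta(z)=\Delta(z)+\mathbb E(z+\xi_0+\rho;\ z+\xi_0\le0)$. Therefore
$$
Pw(z)=\mathbb EA(t+\sigma\xi_0)+\sigma\Delta(z)-\mathbb E\{A(t+\sigma\xi_0)-(t+\sigma\xi_0);\ z+\xi_0\le0\}.
$$
The last term is $O(\sigma^3e^{-z})$. Taylor's formula and the Airy equation give
$$
\mathbb EA(t+\sigma\xi_0)=A(t)e^{\sigma^2(t-E_1)}+O(\sigma^4e^{-t}).
$$
Put $\omega_*=\exp(-E_1\sigma^2+\rho\lambda)$, so that $e^{\sigma^2(t-E_1)}=\omega_*e^{\lambda z}$. For $\tilde w(z)=e^{\lambda z}w(z)$ we have $\mathcal T\tilde w=Pw$, and hence
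$$
\|\mathcal T\tilde w-\omega_*\tilde w\|=O(\sigma^3),\qquad\|\tilde w\|\asymp\sigma^{-1/2}.
$$
Thus some eigenvalue lies within $O(\sigma^{7/2})$ of $\omega_*$. By Step 1 it must be $\omega$. This proves the expansion of $\log\omega$.

*Step 3: the constant.* Use (A.7) with $k=\lceil\sigma^{-2}\rceil$ and $\sigma\le y<\sigma+\lambda$. Then $\omega^{-k-y/\lambda}=O(1)$ and $\|v_y\|=O(\sigma^{-1/2})$. By cyclic symmetry, a Gaussian bridge of $2k$ steps is positive at all intermediate times with probability $1/(2k)$. Dropping the weights $e^{-\lambda z}$ therefore gives
$$
\|\mathcal T^{k-1}\phi\|^2\le(2k)^{-1}(4\pi k)^{-1/2}=O(\sigma^3).
$$
With the spectral gap from Step 1, we conclude that
$$
\omega^{-x/\lambda}e^{J(x)}h(x)=\Psi(x)+o(\sigma)\qquad\text{whenever }x/\sigma\to\infty.
\tag{A.9}
$$

The function $X\mapsto\sigma^{-2}q(\sigma X)$ is the density of $(S_\lambda-\lambda U)/\sigma$, where $U$ is independent and uniform on $(0,1)$. These densities are log-concave, and their laws converge weakly to the law with density $p$. They therefore converge to $p$ locally uniformly [Cule and Samworth (2010)].

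Given our sequence $x$, we can thus choose $x'$ congruent to $x$ modulo $\lambda$, with $X'=x'/\sigma\to\infty$ so slowly that $x'\to0$ and $q(x')\sim\sigma^2p(X')$. Lemma A.1(iii) gives $h(-x'-\lambda)\sim\sqrt2\,x'$. By (2.3) and Step 2,
$$
\omega^{-x'/\lambda}e^{J(x')}h(x')\sim C_0\sigma .
$$
Now (A.9) at $x'$ shows that $\Psi(x)=\Psi(x')\sim C_0\sigma$. Part (a) follows from (A.9) at $x$, together with (5.1) and Lemma A.1(iii). ∎

### A.4. Proofs of the remaining results

*Proof of Corollary 3.3.* We first show that, whenever $I_\lambda(x)\to\infty$,
$$
\log q_\lambda(x)=\log\min(1,\lambda^{2/3})-\{1+o(1)\}I_\lambda(x).
$$
By passing to subsequences, it suffices to check the three cases of Theorem 3.2.

- In case (a), put $X=x/\lambda^{1/3}$. The error is $O(X+x^2)=o(X^3)$.
- In case (b), the error is $O(x^2)=o(x^3)$.
- In case (c), the error is $O(k\log\lambda+\log(2+x))$, while $2I_\lambda(x)\ge\max(k\lambda^2,x^2)$.

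Since $M\min(1,\lambda_i^{2/3})\asymp\min(K,n^{1/3})$, it follows that
$$
I_{\lambda_i}(x_\tau(\lambda_i))\sim\log\min(K,n^{1/3})
$$
uniformly in $i$, for each fixed $\tau>0$. Apply Theorem 3.1, and let $\tau$ tend to $0$ and to $\infty$. ∎

*Proof of Theorem 3.4.* By (2.3), $X_n\sim(2L)^{1/3}$. Hence
$$
x_i:=w_i/s_i\sim(c_nL^{2/3})^{1/2}\{2\nu(t_i)\}^{1/3}.
$$
If $c_n\to0$, then Theorem 3.2(a) and (2.3) give, uniformly in $i$,
$$
\frac{q_{\lambda_i}(x_i)}{\lambda_i^{2/3}p(X_n)}=\Theta(x_i)\exp\{o(1+x_i)\}.
$$
If $c_n$ is bounded away from zero, then $x_i\to\infty$ and $X_n\le Cx_i$. In that case the ratio tends to zero, because $q_{\lambda_i}(x_i)\le\exp(-X_n^3/6-x_i^2/4)$. Inserting these estimates in (3.1), along subsequences if necessary, gives the stated limit.

It remains to show that $\Theta$ is strictly decreasing. The function
$$
H(t)=(2\pi t)^{-1/2}(1-e^{-x^2t/2})
$$
is unimodal and is bounded by $x/(2\sqrt\pi)$. Since $\sum_{k\le N}k^{-1/2}-2\sqrt N\to\zeta(1/2)$,
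$$
(\log\Theta)'(x)=\lim_{N\to\infty}\Big\{\int_0^NH(t)\,dt-\sum_{k=1}^NH(k)\Big\}-\frac x2\le\frac x{2\sqrt\pi}-\frac x2<0 .
$$
The final assertion of the theorem follows by passing to subsequences. ∎

*Proof of Theorem 3.5.* Uniformly in $i$,
$$
I_{\lambda_i}(\lambda_i\mu(t_i))\sim L/3\sim\log\min(K,n^{1/3}).
$$
Also $s_i\lambda_i=\delta f(t_i)$, and $I_\lambda(\theta x)\ge\theta^2I_\lambda(x)$ for $\theta\ge1$. The first claim therefore follows from Corollary 3.3.

For the second, let $x_i$ solve $I_{\lambda_i}(x_i)=\log M-\frac m2\log L+z$. Multiplying $\lambda_i$ by $\theta\ge1$ multiplies this root by a factor in $[1,\theta]$. Thus $(s_ix_i)$ is slowly varying. Moreover, $x_i/\lambda_i-\mu(t_i)\to0$ uniformly. Theorem 3.2(c) applies with $k=m-1$, and both $y$ and $\lambda_i-y$ tend to infinity. It gives
$$
q_{\lambda_i}(x_i)\sim\frac{e^{-I_{\lambda_i}(x_i)}}{(2\pi\lambda_i^2)^{m/2}\{\mu(t_i)-m+1\}}
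\sim\frac{e^{-z}}{M\{2\pi\kappa^3\nu(t_i)^2\}^{m/2}\{\mu(t_i)-m+1\}} .
$$
Now apply (3.1). ∎

*Proof of Theorem 3.6.* We show that
$$
q_\lambda(x)/\bar\Phi(x)=\Phi(\lambda-x)+o(1)
$$
as $x\to\infty$, uniformly in $\lambda$. First, $h_\lambda(-x-\lambda)\ge\chi(x)\to1$. Next, the overshoot in (A.8) tends to zero, so $h_\lambda(x)/\bar\Phi(x)\le\Phi(\lambda-x)+o(1)$. If $\lambda<2x/3$, both sides tend to zero. If $\lambda\ge2x/3$, equality holds up to $o(1)$, as noted after (A.8). Take $x=z_n$ and apply (3.1). ∎
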